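# The Saturation Rate of Matching Pursuit on Nearly Orthonormal Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast matching pursuit converges when the optimum is sparse and the atoms satisfy a restricted isometry condition. The algorithm attains the best $t$-term rate on $\ell_q$ balls only down to a critical value of $q$, and then saturates. We give a scalar equation for this value in terms of the isometry constant $\delta$, the step size, and the accuracy of the linear oracle. Our lower bound holds for all parameters, and our upper bound matches it as $\delta\to0$ for every accuracy above $1/2$. For classical matching pursuit, the worst-case error on $k$-sparse targets decays as $(t/k)^{-\alpha}$ with $\alpha\sim4\log(1/\delta)/\delta$. With an approximate oracle, the exponent stays bounded however small $\delta$ is. On nearly orthonormal atoms, a $1/t$ rate depending only on the atomic norm of the optimum holds if and only if the oracle accuracy exceeds $1/2$.

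## 1 Introduction

Matching pursuit (MP) (Mallat & Zhang, 1993) minimizes a function over the span of a set of atoms. Each step moves along one atom, chosen by a linear minimization oracle (LMO). Locatello, Khanna, Tschannen & Jaggi (2017) analyzed MP alongside the Frank-Wolfe method and obtained two rates for arbitrary atoms. The first is $O(\rho^2/t)$, where $\rho$ bounds the atomic norms of the optimum *and of all iterates*. The second is linear and depends on the minimal intrinsic directional width $\mathrm{mDW}(\mathcal A)$ of the whole atom set. In both, an approximate LMO only changes constants.

These rates do not say what happens in the setting for which MP was designed: very many atoms, of which the optimum uses few. For orthogonal matching pursuit (OMP), this setting is understood under the restricted isometry property (Zhang, 2011; Cohen et al., 2017). We determine the corresponding rate of MP.

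- We introduce a *saturation index* $q_\star$, the root of an explicit equation. For small isometry constants and $q$ slightly above $q_\star$, MP attains the optimal rate $t^{1-2/q}$ on $\ell_q$ balls. The bound contains no iterate-dependent quantity and covers general smooth objectives.
- For every $q<q_\star$ this rate fails, already for least squares with an exactly sparse optimum.
- We deduce the worst-case exponent on sparse optima, with its leading constant, for every step size and every oracle accuracy above $1/2$.
- We show that an approximate LMO changes the exponent. At accuracy $1/2$ or below, $\rho$ can be unbounded on atoms arbitrarily close to orthonormal.

**Motivation.** With a reduced step size, MP is componentwise boosting (Bühlmann, 2006). Over large dictionaries its oracle is usually solved only approximately. It is therefore useful to know what is lost by omitting the refitting step of OMP, and how this loss depends on the oracle.

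**Width and coherence.** For $n$ nearly orthonormal atoms, $\mathrm{mDW}(\mathcal A)^2$ is of order $1/n$, so the width-based linear rate becomes informative only after about $n$ steps. Coherence conditions give a linear rate independent of $n$ by forbidding any selection outside the optimal support (Gribonval & Vandergheynst, 2006). Restricted isometry allows such selections, and $q_\star$ measures their cumulative cost.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\beta\|_q^q=\sum_j|\beta_j|^q$, and $x_+=\max\{x,0\}$. The all-ones vector is $\mathbf 1$. The letter $\delta$ denotes the isometry constant and $\omega$ the oracle accuracy.

## 2 Matching Pursuit and Restricted Isometry

Let $\mathcal A=\{\pm z_1,\dots,\pm z_n\}$ consist of unit vectors in a Hilbert space, and let $f$ be convex and $L$-smooth. We work with coefficients and put
$$F(\beta)=\tfrac1L f\Big(\sum_j\beta_jz_j\Big).$$
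Let $\beta^\star$ be a minimizer of $F$ with at most $k$ nonzero entries, and let $\varepsilon_t=F(\beta_t)-F(\beta^\star)$.

> **Algorithm 1: Generalized Matching Pursuit**, with step size $\nu\in(0,1]$ and accuracy $\omega\in(0,1]$
>
> 1. Set $\beta_0=0$.
> 2. For $t=0,1,\dots$, compute $g_t=\nabla F(\beta_t)$.
> 3. (Approximate LMO) Select any $j_t$ with $|g_{t,j_t}|\ge\omega\|g_t\|_\infty$.
> 4. Obtain $\beta_{t+1}$ by subtracting $\nu g_{t,j_t}$ from coordinate $j_t$ of $\beta_t$.

This is Variant 0 of the generalized MP of Locatello et al. (2017), run with the smoothness bound $L/\nu$. Classical MP is the case $f(x)=\frac12\|x-y\|^2$ and $\nu=\omega=1$.

**Definition 1.** An instance is *$(K,\delta)$-isometric* if
$$\tfrac{1-\delta}2\|\beta'-\beta\|^2\le F(\beta')-F(\beta)-\langle\nabla F(\beta),\beta'-\beta\rangle\le\tfrac{1+\delta}2\|\beta'-\beta\|^2\tag{1}$$
whenever the supports of $\beta$ and $\beta'$ together contain at most $K$ indices. It is *$\delta$-isometric* if this holds for all $K$.

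For least squares, (1) is the restricted isometry property of Candès & Tao (2005).

## 3 The Saturation Index

**Definition 2.** For $\delta\in(0,1)$, let
$$\sigma=\nu\omega(1-\delta),\qquad r=\frac1{\omega(1-\nu\delta/2)}-1 .$$
The *saturation index* $q_\star$ is the positive root of
$$(1-\sigma)^q+r\sigma^q=1.\tag{2}$$

Equation (2) describes the worst case. A correct step removes the fraction $\sigma$ of one coefficient error. It also permits, on average, $r$ wrong steps, each of which creates an error of relative size $\sigma$ on a new atom. The index $q_\star$ is the exponent for which this exchange preserves the sum of the $q$-th powers of the errors.

**Properties.** The left side of (2) decreases strictly from $1+r$ to $0$, so the root is unique and continuous in the parameters. Since $\sigma(1+r)\le1$, evaluation at $q=2$ gives $q_\star<2$. Evaluation at $q=1$ shows that $q_\star-1$ has the sign of $r-1$.

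If $\nu$ is fixed and $r\to0$, then $1-(1-\sigma)^{q_\star}\le r$ forces $q_\star=O(r)$. Hence $\sigma^{q_\star}\to1$, and
$$q_\star=(1+o(1))\,\frac r\Lambda,\qquad \Lambda=\log\frac1{1-\sigma}.\tag{3}$$

## 4 Convergence Rates

All proofs are in the appendix.

**Theorem 3.** *For every $\nu\in(0,1]$ and $\eta>0$ there are $\delta_0,C>0$ with the following property. Let $0<\delta\le\delta_0$, $\omega\in(0,1]$ and $(1+\eta)q_\star\le q\le1$. On a $(K,\delta)$-isometric instance, every run of Algorithm 1 satisfies, for $1\le t\le K-k$,*
$$\varepsilon_t\le(C/q)^{2/q}\,\|\beta^\star\|_q^2\;t^{1-2/q}\tag{4}$$
*and $\|\beta_t\|_q^q\le(C/q)\|\beta^\star\|_q^q$.*

No method using $t$ atoms has a better order in $t$, as an optimum with $2t$ equal coefficients shows.

**Lower bounds.** The next result needs no smallness assumption.

**Theorem 4.** *Let $\delta\in(0,1)$, $\nu,\omega\in(0,1]$ and $0<q<q_\star$. There is $c>0$ such that, for every integer $T\ge1$, there are an integer $k$, a $\delta$-isometric least-squares instance with $k$-sparse optimum, and a run of Algorithm 1 with*
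$$\varepsilon_{Tk}\ge c\,T^{1-2/q}\,\varepsilon_0>0 .$$
*If $\omega=1$, the oracle has only one admissible answer in each of these $Tk$ steps.*

For a $k$-sparse optimum and $q\le2$, Hölder's inequality and (1) give
$$\|\beta^\star\|_q^2\le\tfrac2{1-\delta}\,k^{2/q-1}\varepsilon_0 .\tag{5}$$
So for every $q<q_\star$ the bound (4) fails, whatever its constant.

**The exponent on sparse optima.** Let $\alpha(\delta,\omega,\nu)$ be the supremum of those $\alpha$ for which some constant $C$ gives $\varepsilon_t\le C(t/k)^{-\alpha}\varepsilon_0$ for all $t\ge k\ge1$ and all runs on all $\delta$-isometric instances.

**Corollary 5.** *We always have $\alpha(\delta,\omega,\nu)\le2/q_\star-1$. For fixed $\nu$ and fixed $\omega>1/2$, the ratio of the two sides tends to $1$ as $\delta\to0$. Explicitly:*

| Oracle | Step size | Exponent as $\delta\to0$ |
|---|---|---|
| $\omega=1$ | $\nu=1$ | $\alpha\sim 4\log(1/\delta)/\delta$ |
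| $\omega=1$ | $\nu<1$ | $\alpha\sim \frac4{\nu\delta}\log\frac1{1-\nu}$ |
| $\frac12<\omega<1$ | any | $\alpha\to\frac2q-1$, where $(1-\nu\omega)^q+\frac{1-\omega}\omega(\nu\omega)^q=1$ |

The last row exhibits a discontinuity. For least squares over an orthonormal basis, MP with $\nu=1$ terminates after $k$ steps for every $\omega$. Under an arbitrarily small perturbation of the Gram matrix in operator norm, the worst-case exponent drops to about $3.15$ for $\omega=2/3$. It tends to $1$ as $\omega\downarrow1/2$.

## 5 On the Atomic Norm of the Iterates

On a $\delta$-isometric instance the atoms are linearly independent, so the atomic norm is the $\ell_1$ norm of the coefficients. The case $q=1$ therefore decides when the constant $\rho=\max\{\|\beta^\star\|_1,\sup_t\|\beta_t\|_1\}$ can be removed from the sublinear rate.

**Corollary 6.** *Fix $\nu,\omega\in(0,1]$.*

1. *If $\omega>1/2$, there are $\delta,C>0$ such that every run on every $\delta$-isometric instance satisfies $\rho\le C\|\beta^\star\|_1$ and $\varepsilon_t\le C\|\beta^\star\|_1^2/t$.*
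2. *If $\omega\le1/2$, then for every $\delta\in(0,1)$ both $\rho/\|\beta^\star\|_1$ and $t\varepsilon_t/\|\beta^\star\|_1^2$ are unbounded over runs on $\delta$-isometric least-squares instances.*

**Discussion.** The lower bounds concern guarantees that are uniform in $k$. The hard instances have very large $k$, depending on $T$ and the other parameters. Large $k$ is necessary: an exact oracle stays inside the optimal support when $\delta<1/\sqrt{k+1}$ (Mo, 2015). We do not claim that $q_\star$ is exact for fixed $\delta>0$ or for $\omega<1/2$.

## 6 Relation to Prior Analyses of MP

The closest work is that of Luo, Spindler & Kueck (2016). For classical MP under a sparse eigenvalue condition, they bound $\varepsilon_t/\varepsilon_0$ by a power of $k/(k+t)$. Their exponent tends to about $1.19$ as the smallest sparse eigenvalue tends to $1$, and they conjecture that the true rate then approaches an exponential one. Their condition only requires the largest sparse eigenvalue to be bounded. Under the two-sided condition (1), Corollary 5 confirms the prediction, gives its exact asymptotics, and shows that it fails for every fixed inexact oracle.

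For arbitrary dictionaries, DeVore & Temlyakov (1996) proved $\varepsilon_t=O(t^{-1/3})$ for least squares, and Livshitz & Temlyakov (2003) showed that the rate $1/t$ fails. Klusowski & Siegel (2023) established the sharp exponent, about $0.182$ for the residual norm. In their setting shrinkage improves the worst case, whereas in the first two rows of Corollary 5 it lowers the exponent.

Livshitz (2009) obtained the $1/t$ rate under small cumulative coherence. Locatello et al. (2018) replaced $\rho$ by the atomic radius of a level set, which can grow with $n$. OMP does not saturate under restricted isometry, even with an approximate oracle (Cohen et al., 2017).

Two classical tools enter our proofs. Lemma 8 uses the dyadic chaining behind the Rademacher–Menshov inequality, in its square-variation form (Lewko & Lewko, 2012). Lemma 10 uses the logarithmic growth of triangular truncations of the Hilbert matrix, as in Menshov's examples (see Kashin & Saakyan, 1989). Oswald (1994) used the same growth to slow down cyclic relaxation methods.

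## A Proof of Theorem 3

Constants $c,C$ depend only on $\nu$ and $\eta$. We may assume $\eta\le1$ and $\delta\le1/4$. A run of accuracy $\omega$ is also a run of every smaller accuracy, and lowering $\omega$ continuously brings $q_\star$ to $1$. So we may assume $q=(1+\eta)q_\star\le1$. In particular $r<1$ and $\omega>1/2$.

### A.1 Phases and visits

Fix $t\le K-k$. We may assume $g_s\ne0$ for all $s<t$. Indeed, the iterates are optimal and constant from the first zero gradient on, so it suffices to treat that time.

Let $V$ consist of the support of $\beta^\star$ and the indices $j_0,\dots,j_{t-1}$. In $\mathbb R^V$, put $e_s=\beta_s-\beta^\star$ and $h_s=(g_s)_V-e_s$. The function $F-\frac{1-\delta}2\|\cdot\|^2$ is convex and $2\delta$-smooth on $\mathbb R^V$. Co-coercivity of its gradient gives
$$\|h_s-h_{s'}\|\le\delta\|e_s-e_{s'}\|,\qquad\|h_s\|\le\delta\|e_s\|.\tag{6}$$
Since $f$ is $L$-smooth and the atoms have unit norm,
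$$\varepsilon_s-\varepsilon_{s+1}\ge\nu(1-\nu/2)\,g_{s,j_s}^2.\tag{7}$$

Let $P$ be the power of two in $[\delta^{-2},2\delta^{-2})$, and let $\mu_i=2^{-i/P}\|g_0\|_\infty$. Let $t_i$ be the first time $s$ with $\|g_s\|_\infty\le\mu_i$. Let $I$ be the largest index with $t_I<t$, and reset $t_{I+1}=t$. *Phase* $i$ consists of the $N_i=t_{i+1}-t_i$ steps starting at time $t_i$. Put
$$\Phi=\|\beta^\star\|_q^q,\qquad Z=\sum_{i\le I}N_i\mu_i^q\ \ge\ t\mu_I^q .$$
Our goal is to show $Z\le C\Phi/q$.

A *visit* is a pair $(j,i)$ such that $j$ is selected in phase $i$, say $m\ge1$ times. Let $\mu_i\gamma_1,\dots,\mu_i\gamma_m$ be the gradient entries used in these steps. Define
$$a=\frac{g_{t_i,j}}{\mu_i},\quad S=\sum_l\gamma_l,\quad Q=\sum_l\gamma_l^2,\quad d=\Big(1-\frac\nu2\Big)Q-aS+\frac{\nu(1-\delta)}2S^2 .$$
By construction, $|a|\le1$ and $|\gamma_l|\ge\omega':=\omega(1-\delta^2)$.

**Lemma 7.** *For $i\le I$ the following hold.*

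1. *The sum of $d$ over the visits of phase $i$ is at most $0$.*
2. *If $t_i+N\le t$, then $\|e_{t_i+N}-e_{t_i}\|\le4\mu_i\sqrt N$ and $\varepsilon_{t_i}-\varepsilon_{t_i+N}\le4\mu_i^2N$.*
3. *$\varepsilon_{t_i}\le C(t\mu_i^2+\mu_i^{2-q}\Phi)$.*

*Proof.* For $\Delta=e_{t_i+N}-e_{t_i}$, (1) gives
$$0\le\varepsilon_{t_i}-\varepsilon_{t_i+N}\le-\langle g_{t_i},\Delta\rangle-\tfrac{1-\delta}2\|\Delta\|^2 .$$
For $N=N_i$ we have $\Delta_j=-\nu\mu_iS$, and comparison with (7) proves the first claim. The second follows from $|\langle g_{t_i},\Delta\rangle|\le\mu_i\sqrt N\|\Delta\|$.

For the third, an index $j\in V$ not selected before time $t_i$ satisfies $|g_{t_i,j}|\le\min\{\mu_i,|\beta^\star_j|\}+|h_{t_i,j}|$. With (6), this gives
$$\|e_{t_i}\|\le\sqrt t\,\mu_i+(\mu_i^{2-q}\Phi)^{1/2}+2\delta\|e_{t_i}\| .$$
Finally, $\varepsilon_{t_i}\le\|e_{t_i}\|^2$. ∎

### A.2 Drift between visits

Consider a visit $(j,i)$. If the next visit of $j$ is $(j,i')$, let $y=|h_{t_{i'},j}-h_{t_i,j}|/\mu_i$. If there is none, let $y=0$. Let $z=|h_{t_i,j}|/\mu_i$ for the first visit of $j$, and $z=0$ for later ones.

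**Lemma 8.** $\displaystyle\sum_{\text{visits}}\mu_i^q(y^2+z^2)\le C\delta^2\log^2(1/\delta)\,(Z+\Phi)$.

*Proof.* *Octave* $b$ consists of the phases $bP\le i<(b+1)P$. Let $n_b$ be its number of steps, and let $X_b=\mu_{bP}^{q-2}\varepsilon_{t_{bP}}$. Lemma 7 gives $X_b\le C(Z+\Phi)$ for the last octave and $X_b\le4n_b\mu_{bP}^q+\frac12X_{b+1}$ for the others. Hence $\sum_bX_b\le C(Z+\Phi)$.

For an interval $J=[i,i']$, write $\Delta_J=h_{t_{i'}}-h_{t_i}$. Let $\mathcal D_l$ be the family of dyadic intervals of length $2^l$ contained in $[bP,\min\{(b+1)P,I\}]$, and put
$$\Gamma_{j,b}=|h_{t_{bP},j}|+\sum_{l=0}^{\log_2P}\Big(\sum_{J\in\mathcal D_l}\Delta_{J,j}^2\Big)^{1/2}.$$
By (6) and Lemma 7, $\sum_{J\in\mathcal D_l}\|\Delta_J\|^2\le16\delta^2\mu_{bP}^2n_b$. Minkowski's inequality then yields
$$\sum_{b}\mu_{bP}^{q-2}\sum_j\Gamma_{j,b}^2\le C\delta^2\sum_b\big(X_b+n_b\mu_{bP}^q\log^2P\big)\le C\delta^2\log^2(1/\delta)(Z+\Phi).\tag{8}$$

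Every integer interval in octave $b$ is a non-overlapping union of dyadic intervals, with at most two of each length. Thus $|h_{t_i,j}|\le2\Gamma_{j,b}$ in this octave. By Minkowski's inequality, also $\sum_J\Delta_{J,j}^2\le2\Gamma_{j,b}^2$ for any non-overlapping family of intervals in it.

These two bounds control the terms $z$, and the terms $y$ for which $i$ and $i'$ lie in the same octave. For the remaining terms, use
$$\mu_i^qy^2\le2\mu_i^{q-2}h_{t_i,j}^2+2\mu_{i'}^{q-2}h_{t_{i'},j}^2 .$$
For fixed $j$, each octave occurs here at most once for $i$ and at most once for $i'$. So (8) proves the lemma. ∎

### A.3 A single visit

**Lemma 9.** *For sufficiently small $\delta$ there are $\kappa>0$, $\xi\ge cq$ and $A>0$ such that every visit satisfies, for all $y,z\ge0$,*
$$(|a-\nu S|+y)^q-(|a|-z)_+^q\le\kappa d-\xi m+A(y^2+z^2).\tag{9}$$
*Moreover, $A\delta^2\log^2(1/\delta)/\xi\to0$ as $\delta\to0$, uniformly in $\omega$.*

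*Proof.* We distinguish $r\le r_0$ from $r\ge r_0$, for a sufficiently small constant $r_0$.

**The case $r\le r_0$.** Here $\nu\delta/2\le r$, $1-\omega\le r$ and $q\le Cr$. Take
$$\kappa=1+\frac\eta4,\qquad\xi=\frac{\eta r}8,\qquad A=\frac1{r\log^3(1/r)} .$$
Since $r^2\log^3(1/r)$ is increasing for small $r$, the ratio in the lemma is $O(1/\log(1/\delta))$.

Put $D=d+(r+\delta^2)m$. If $m=1$, change signs so that $\gamma=\gamma_1>0$. Then
$$d=\gamma\big((1-\nu\delta/2)\gamma-1\big)+\gamma(1-a).$$
The first term is at least $-r-\delta^2$ at $\gamma=\omega'$, and its derivative is at least $1/2$ for $\gamma\ge\omega'$. Hence
$$D\ge\tfrac12(\gamma-\omega')+\omega'(1-a).\tag{10}$$

If $m\ge2$, then $Q\ge2-O(r)$ and $|S|\le Q/\omega'$. Splitting $|S|=(1-\nu)|S|+\nu|S|$ and completing the square gives
$$d\ge\Big(1-\frac\nu2-\frac{1-\nu}{\omega'}\Big)Q-\frac\nu{2(1-\delta)}\ge\frac{\nu Q}5 .\tag{11}$$
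We also have $d\ge(\frac12-|a|/\omega')Q$.

For every $m$, it follows that $D\ge0$ and $m+|S|\le C(1+D)$. It also follows that $D\ge1-2|a|-O(r)$ when $|a|\le1/4$.

Let $Y=\kappa D+A(y^2+z^2)$, and let $X$ be the left side of (9) plus $(1+\eta/2)rm$. It suffices to prove $X\le Y$. By concavity, $(|a-\nu S|+y)^q\le1+q(|S|+y)$, so
$$X\le1-(|a|-z)_+^q+Cr(1+Y).\tag{12}$$

Suppose first that $|a|-z\le\eta/40$. Then $z\ge\eta/40$ or $|a|\le\eta/20$. Either alternative gives $Y\ge1+\eta/10$, and (12) yields $X\le Y$.

Otherwise, (12) gives $X\le Cr(1+Y)$, which suffices unless $Y=O(r)$. In that event, (11) forces $m=1$. By (10), the quantities $1-a$, $|\gamma-1|$, $y$ and $z$ are then all at most $y_0=r\log^2(1/r)$. So the left side of (9) is at most
$$(1-\nu+3y_0)^q-(1-2y_0)^q=-(1+o(1))\,q\Lambda=-(1+\eta+o(1))\,r$$
as $r\to0$. Here we used (3) and, for $\nu=1$, the fact that $1-\sigma$ is of order $r$. Hence $X\le0\le Y$.

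**The case $r\ge r_0$.** First set $\delta=0$, so that $\sigma=\nu\omega$ and $r=(1-\omega)/\omega$. The admissible values of $\omega$ form a compact subset of $(1/2,1)$, on which $q\ge c$. The inequality $q>q_\star$ says exactly that
$$\kappa_1:=\frac{\sigma^q}{\omega^2}<\frac{1-(1-\sigma)^q}{\omega(1-\omega)}=:\kappa_2 .$$
Let $\kappa=(\kappa_1+\kappa_2)/2$. We claim that
$$|a-\nu S|^q-|a|^q<\kappa d.\tag{13}$$

Consider one step $\gamma\ge\omega$, and allow any $a\le1$. Then $d=\gamma(\gamma-a)$ and $(\nu\gamma)^q\le\kappa_1\gamma^2$.

- If $a\le0$, the left side of (13) is at most $(\nu\gamma)^q<\kappa d$.
- If $a=\theta\nu\gamma$ with $0<\theta<1$, it is at most $(\nu\gamma)^q(1-\theta)<\kappa d$.
- If $\nu\gamma\le a\le1$, concavity bounds it by $(1-\nu\gamma)^q-1\le-\kappa_2\gamma(1-\omega)<\kappa d$.

For several steps, $d=\sum_l\gamma_l(\gamma_l-a_l)$ with $a_l=a-\nu\sum_{l'<l}\gamma_{l'}$. If all steps have the same sign, summing the one-step inequality proves (13).

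If both signs occur, assume $S\ge0$ by symmetry. Then $Q\ge\omega(S+2\omega)$. When $S\ge\omega$, replace the steps by positive ones with the same sum, all of size $\omega$ except for one of size in $[\omega,2\omega)$. This does not increase $Q$, so (13) follows from the previous case.

When $S<\omega$, we have
$$d\ge\tfrac12(Q+S^2)-aS\ge\omega^2+\tfrac12\omega S+\tfrac12S^2-aS .$$
If $a\le\omega/2$, then $d\ge\omega^2$, while the left side of (13) is at most $\sigma^q=\kappa_1\omega^2$. If $a>\omega/2$, the left side is nonpositive, while $d\ge(\omega-S)(\omega-S/2)+(2\omega-1)S>0$. This proves (13).

We now add slack and restore $\delta$. The left side of (13) is at most $1+|S|$, whereas $d\ge c(Q+S^2)-C$ and $m\le CQ$. So for $Q$ above a constant, (13) holds with $2\xi m$ subtracted on the right, for a constant $\xi>0$.

The remaining data $(\omega,a,\gamma_1,\dots,\gamma_m)$ range over finitely many compact sets, where (13) has a uniform gap. By continuity, the gap persists for small $\delta$ and $|\gamma_l|\ge\omega'$. After decreasing $\xi$, we therefore have
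$$|a-\nu S|^q-|a|^q\le\kappa d-2\xi m .$$
Since $q\ge c$, there is a constant $A$ with $y^q+z^q\le\xi+A(y^2+z^2)$. Subadditivity of $x^q$ now gives (9). ∎

### A.4 Conclusion

Multiply (9) by $\mu_i^q$ and sum over all visits.

At the first visit of $j$, we have $\mu_i(|a|-z)_+\le|\beta^\star_j|$. For consecutive visits $(j,i)$ and $(j,i')$, we have $|g_{t_{i'},j}|\le\mu_i(|a-\nu S|+y)$. So the left sides telescope to at least $-\Phi$.

On the right, the terms $d$ have nonpositive sum by Lemma 7. Lemmas 8 and 9 then give, for small $\delta$,
$$-\Phi\le-\xi Z+\tfrac\xi2(Z+\Phi).$$
Hence $Z\le C\Phi/q$ and $\mu_I\le(C\Phi/(qt))^{1/q}$. The third part of Lemma 7 yields (4).

Finally, by (7) and Lemma 7, the squared step lengths in phase $i$ sum to at most $CN_i\mu_i^2$. By Hölder's inequality, their $q$-th powers sum to at most $CN_i\mu_i^q$. Thus $\|\beta_t\|_q^q\le CZ$. ∎

## B Proof of Theorem 4

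We construct a symmetric matrix $E$ with zero diagonal and $\|E\|\le\delta$, together with a vector $e_0=-\beta^\star$. The atoms $z_j$ are the columns of $(\mathrm{Id}+E)^{1/2}$, and the target is $\sum_j\beta^\star_jz_j$. The gradient at the error vector $e=\beta-\beta^\star$ is then $e+Ee$.

In this section, $r$ and $\sigma$ denote slight perturbations of the values in Definition 2. Choose $\tau\in(0,\delta/2)$ and $r>0$ with $\chi:=(1+r)(1-\nu\tau)<1/\omega$. Set
$$p=r(1-\nu\tau),\qquad u=\frac\chi{1-2\tau}>1,\qquad\sigma=\frac\nu u,\qquad\bar\sigma=1-\sigma .$$
Then
$$\chi=1-\nu\tau+p,\qquad u(1-\tau-\bar\sigma\tau)=1+p.\tag{14}$$
As $\tau\to\delta/2$ and $\chi\to1/\omega$, the pair $(\sigma,r)$ tends to that of Definition 2. We can therefore arrange that the root $q'$ of $\bar\sigma^{q'}+r\sigma^{q'}=1$ lies in $(q,2)$, and that $\sigma\bar\sigma^b\ne1$ for all integers $b$.

These parameters and $T$ are now fixed, and an integer $M$ tends to infinity. We write $X\preceq Y$ for $X\le Y+o(1)$, uniformly in all indices.

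### B.1 Blocks and couplings

For an $N\times N$ matrix $B$, put $B_j^+=\sum_{l>j}B_{jl}$ and $B_j^-=\sum_{l<j}B_{jl}$. We call $B$, which depends on $M$, a *chain* if it has zero diagonal, satisfies $1+B_j^+\succeq1/u$, and has off-diagonal entries
$$B_{jl}=-\tau\,1_{|j-l|=1}+\frac{v_j+v_l}N,\qquad\|v\|_\infty=O(1),\quad v_j\preceq0,\quad\|v\|^2=o(N).$$
The choice $v=0$ gives a chain by (14). Every chain satisfies $\|B\|\preceq2\tau$ and, for every index set $J$,
$$\sum_{l\in J}B_{jl}\preceq-\tau\,|J\cap\{j-1,j+1\}|.\tag{15}$$

The next lemma couples two chains by a matrix of vanishing norm whose partial row sums are of order one.

**Lemma 10.** *Let $B'$ be a chain of size $N'=\Theta(M^2)$. There are a chain $B$ of size $N=(1+o(1))N'/r$, a matrix $W\in\mathbb R^{N'\times N}$, and integers $1\le m_{N'-1}\le\dots\le m_1<N$ with the following properties, where*
$$\Psi(i,m)=-\nu\sum_{j\le m}W_{ij},\qquad p_j=\nu\sum_{i:\,m_i<j}W_{ij}.$$

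- **(W1)** *$\|W\|=o(1)$. All rows and columns sum to zero. The last row and the first and last columns vanish.*
- **(W2)** *For $i<N'$, we have $\Psi(i,m_i)=1+\nu B_i'^{+}$, and $\Psi(i,m)<\Psi(i,m_i)<\Psi(i,m_i+1)$ whenever $m<m_i$. For all $m$, we have $0\preceq\Psi(i,m)\preceq\Psi(i,m_i)\preceq1-\nu\tau$.*
- **(W3)** *$p_j\succeq0$, and $|\nu\sum_{i\in J}W_{ij}|\preceq p$ for every set $J$.*
- **(W4)** *$u(1+B_j^++\bar\sigma B_j^-)=1+p_j$ for every $j$.*

*Proof.* Define
$$H=\sum_{l=1}^M\frac1{2l-1},\qquad\psi(x)=\frac1H\sum_{l=|x|+1}^M\frac1{2l-1},\qquad m_i=M+\Big\lfloor\frac{N'-i}r\Big\rfloor,$$
and let $N=m_1+M+2$. For $i<N'$ and $0\le m\le N$, put
$$\Psi(i,m)=w_i\psi(m-m_i-1)-\frac1{N'-1}\sum_{l<N'}w_l\psi(m-m_l-1).$$
The second term centers the first over $i$, and is $O(\|w\|_\infty/M)$. Also $\psi(-1)=1-1/H$. Hence the linear equations $\Psi(i,m_i)=1+\nu B_i'^+$ have a solution $w_i=1+\nu B_i'^++o(1)$. Since $B'$ is a chain,
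$$1/u\preceq w_i\preceq1-\nu\tau,\qquad\sum_iw_i=(1-\nu\tau+o(1))N'.$$
Set $\nu W_{ij}=\Psi(i,j-1)-\Psi(i,j)$ for $i<N'$, and let the last row be zero. The gaps $\psi(-1)-\psi(-2)=1/(3H)$ and $\psi(0)-\psi(-1)=1/H$ dominate the centering term. This proves (W2).

The function $\Psi(i,m)$ vanishes for $m\in\{0,1,N-1,N\}$ and sums to zero over $i$. This gives the algebraic parts of (W1).

Before centering, the entry $\nu W_{ij}$ equals $w_i/(H(2x-1))$ if $x=j-m_i-1$ lies in $[1-M,M]$, and is zero otherwise. Convolution with the kernel $1/(2x-1)$ on $[1-M,M]$ has a Fourier multiplier of modulus
$$2\,\Big|\sum_{l=1}^M\frac{\sin((2l-1)\theta/2)}{2l-1}\Big| .$$
These are partial Fourier sums of a square wave, and are bounded uniformly in $M$ and $\theta$. Each value $m_i$ occurs at most $r+1$ times, and centering is an orthogonal projection. So $\|W\|=O(1/H)$, which completes (W1).

Let $c_j^+$ and $c_j^-$ be the absolute sums of the positive and negative entries in column $j$ of $\nu W$ before centering. Any $l$ consecutive integers contain at most $rl+1$ of the $m_i$. Summation by parts therefore gives $c_j^\pm\preceq p$. Moreover, $\sum_jc_j^\pm=\sum_iw_i=(p+o(1))N$, so $\sum_j|c_j^\pm-p|=o(N)$.

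If $J$ contains a fraction $\theta$ of the rows $i<N'$, then
$$\nu\sum_{i\in J}W_{ij}\le c_j^+-\theta(c_j^+-c_j^-)=(1-\theta)c_j^++\theta c_j^-\preceq p .$$
Applying this to the complement of $J$ gives the two-sided bound. For $J=\{i:m_i<j\}$, the first inequality is an equality up to $O(1/H)$. This proves (W3), and also $\sum_j|p_j-p|=o(N)$.

It remains to choose $v$. By (14), condition (W4) is the linear system
$$\frac{N-j+\bar\sigma(j-1)}N\,v_j+\frac1N\Big(\sum_{l>j}v_l+\bar\sigma\sum_{l<j}v_l\Big)=\frac{p_j-p}u-\tau1_{j=N}-\bar\sigma\tau1_{j=1}.$$
The right side is bounded, has entries $\preceq0$, and has squared norm $o(N)$. Since $\sum_{j<l}v_jv_l\ge-\frac12\|v\|^2$, the quadratic form of the left side is at least $(\bar\sigma-2/N)\|v\|^2$. So there is a solution with $\|v\|^2=o(N)$.

The second term on the left is then $o(1)$, which shows that $v$ is bounded and $v_j\preceq0$. Finally, (W3), (W4) and (15) give $1+B_j^+\succeq1/u$. Thus $B$ is a chain. ∎

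We record three consequences. From (W4), (15) and $1/u\ge\sigma$, we get $\bar\sigma B_j^-\succeq-\bar\sigma+\tau1_{j<N}$. Hence
$$1+B_j^-\succeq\tau1_{j<N}.\tag{16}$$
The vector $R=u(\mathbf 1+B\mathbf 1)$ satisfies
$$R_j=1+p_j+\nu B_j^-,\qquad R_1=1,\qquad0\preceq R_j\preceq\chi\quad(j>1).\tag{17}$$
Multiplying (W4) by $\sigma$ gives
$$1-\nu-\nu B_j^+=\bar\sigma(1+\nu B_j^-)-\sigma p_j.\tag{18}$$

### B.2 The instance

Let $\lambda_*=(3T)^{-1/q'}$. We first describe a schedule on a growing tree, in which every node has a *level*. Start with a root of level $1$. While some level is at least $\lambda_*$, choose a node of largest level $\lambda$. Replace its level by $\bar\sigma\lambda$, and give it a new child of level $\sigma\lambda$. We call this a *sweep* at level $\lambda$. The process ends with a finite tree of some depth $\ell_*$, independent of $M$.

Start from the chain of size $N_{\ell_*+1}=M^2$ with $v=0$, and apply Lemma 10 repeatedly. This gives chains $B_\ell$ of size $N_\ell$ and matrices $W_\ell$, for $\ell=\ell_*,\dots,0$. The sizes satisfy $N_\ell=(1+o(1))r^\ell N_0$.

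Assign a block of $N_\ell$ coordinates to each node of depth $\ell$. The diagonal block of $E$ at this node is $B_\ell$. The blocks linking it to each child are $W_\ell$ and $W_\ell^\top$. All other blocks vanish. The tree is fixed, so $\|E\|\preceq2\tau<\delta$.

Between sweeps, a block of depth $\ell$ will be in one of two states.

- It is *full* if its node has been created. Its error is then $(-1)^\ell\lambda u\mathbf 1$, where $\lambda$ is its current level.
- Otherwise it is *empty*. Its error then vanishes except at the last coordinate, the *seed*. The seed equals $(-1)^\ell\nu\lambda$, where $\lambda$ is the level of the sweep that will create the node.

Initially only the root is full. This defines $e_0$, which has $k=N_0+O(1)$ nonzero entries. By (W1), a full or empty block contributes nothing to the gradient in any other block.

### B.3 Every sweep is a valid run

Consider a sweep. Rescale by a signed factor so that its level is $1$ and the active block has error $u\mathbf 1$. The seed of the new child is then $-\nu$. Let $B,B',W$ be the associated matrices.

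Select the active coordinates in the order $1,\dots,N$. Immediately after coordinate $m$, select the child coordinates $i<N'$ with $m_i=m$, in decreasing order of $i$.

Suppose all earlier selections had gradient $1$, so that each subtracted $\nu$. The gradient of the next selection is then
$$u(1+B_j^++\bar\sigma B_j^-)-p_j\qquad\text{or}\qquad\Psi(i,m_i)-\nu B_i'^+,$$
according as it is an active coordinate $j$ or a child coordinate $i$. Both equal $1$, by (W4) and (W2). By induction, the two blocks end with errors $\bar\sigma u\mathbf 1$ and $-\sigma u\mathbf 1$, as the schedule requires.

We must check that all other gradient entries have modulus at most $1/\omega$ throughout. Let $m$ be the number of active coordinates selected so far. A coordinate $j$ still to be selected in this sweep has gradient $1+\nu\sum_lE_{jl}$, summed over the pending selections that precede it. One already selected has gradient $1-\nu-\nu\sum_lE_{jl}$, summed over the selections made since.

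1. **An active coordinate $j$ that is pending but not next.** If $j-1$ is pending, (15) and (W3) bound the gradient by $1-\nu\tau+p+o(1)=\chi+o(1)$. Otherwise, its pending predecessors are child coordinates with $m_i=j-1$. These have $W_{ij}<0$ by (W2), so the gradient is below $1$. In both cases it is $\succeq1+\nu B_j^--p\succeq-p$.

2. **An active coordinate $j$ already selected.** The gradient is $\succeq-p$. By (18) and (W3), it is $\preceq\bar\sigma(1-\nu\tau)+p\le\chi$ for $j>1$. For $j=1$ it is $\preceq\bar\sigma$, since the first column of $W$ vanishes.

3. **A child coordinate $i$ that is pending but not next.** The gradient is $\succeq0$ by (15) and (W2). If $i+1$ is pending, it is $\preceq1-\nu\tau$. Otherwise $m<m_i$, and it equals $1+\Psi(i,m)-\Psi(i,m_i)<1$.

4. **A child coordinate $i$ already selected.** The gradient is $-\nu+\Psi(i,m)-\nu\sum_lB'_{il}$, summed over the nonzero child coordinates, which include $i+1$. It is therefore $\succeq-\nu+\nu\tau$. By (W2) and (16), it is $\preceq1-\nu(1+B_i'^-)\preceq1-\nu\tau$.

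5. **The seed of the new child.** Its gradient is $-\nu$ until the first child coordinate is selected. Afterwards it lies between $-\nu+\nu\tau-o(1)$ and $o(1)$, by (15) and (16).

6. **Another empty block**, to be created by a sweep at level $\lambda\le1$. Its seed has gradient $\pm\nu\lambda$ and contributes at most $\nu\tau\lambda+o(1)$ in modulus to its other entries. If the block is a child of the active block or of the new child, those entries receive a further term of modulus $\preceq1-\nu\tau$, by (W1) and (W2). In that case $\lambda\le\max\{\sigma,\bar\sigma\}<1$, so their total modulus stays below $1$.

7. **A full child of the active block.** Its level $\lambda\le1$ has the form $\sigma\bar\sigma^b$ with $b\in\mathbb Z$, so $\lambda<1$. Its gradient is $-\lambda R'_i+\Psi(i,m)$. This lies between $-\lambda\max\{1,\chi\}-o(1)$ and $1-\nu\tau+o(1)$.

8. **The parent of the active block**, of level $\lambda\le1$. In this item, $B,W,R,p_j$ refer to the parent. Its negative gradient is $\lambda R_j+\nu\sum_{i\le m}W_{ij}$. This equals $\lambda$ for $j=1$ and is always $\succeq-p$. Since columns sum to zero, $p_j+\nu\sum_{i\le m}W_{ij}$ is plus or minus a sum of $\nu W_{ij}$ over an interval of rows. So (17) and (W3) give the upper bound $1+\nu B_j^-+p+o(1)\preceq\chi$ for $j>1$.

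9. **Any other full block**, of level $\lambda\le1$. Its gradient is $\pm\lambda R$, and (17) applies.

Since $p<\chi<1/\omega$, every selection is admissible for large $M$.

### B.4 The error at the end of the run

Each sweep preserves the identity
$$\sum_{\text{full blocks}}r^{\ell}\lambda^{q'}=1,\tag{19}$$
where $\ell$ and $\lambda$ are the depth and level of a block. At the end, all levels lie in $[c_0\lambda_*,\lambda_*)$ with $c_0=\min\{\sigma,\bar\sigma\}$. The final error $e$ therefore has at least $(3T-o(1))N_0$ nonzero entries. Each step creates at most one, so the run has more than $Tk$ steps. Moreover,
$$\frac{\|e\|^2}{\|e_0\|^2}=(1+o(1))\sum r^\ell\lambda^2\succeq(c_0\lambda_*)^{2-q'}=c_0^{2-q'}(3T)^{1-2/q'} .$$
The bound of the theorem follows from (1), the monotonicity of $\varepsilon_t$, and $q'>q$.

### B.5 Removing ties

Let $\omega=1$. The inequalities in Section B.3 are strict, with two exceptions: first coordinates of other full blocks at the active level, and seeds when $\nu=1$.

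Use a separate value $u_\ell=u+o(1)$ at each depth, with $\sigma_\ell=\nu/u_\ell$ and $\bar\sigma_\ell=1-\sigma_\ell$, when solving (W4). All estimates change by $o(1)$, and the selected gradients remain exact. The levels of distinct sweeps are now distinct polynomials in the $\sigma_\ell$, so a generic choice makes them different.

The only remaining ties involve the seed of the block being filled, before the first selection in that block. Shrinking this seed slightly removes its ties and changes no earlier step. By continuity, it also preserves the finitely many strict inequalities. Do this for all seeds in reverse order of creation, with successively smaller perturbations. Every maximizer is then unique, and the final error changes arbitrarily little. ∎

## C Proofs of the Corollaries

*Corollary 5.* Theorem 4 gives $\alpha\le2/q-1$ for every $q<q_\star$. For fixed $\omega>1/2$, the index $q_\star$ stays below $1$ by a fixed margin as $\delta\to0$. So for every small $\eta$, Theorem 3 and (5) give $\alpha\ge2/((1+\eta)q_\star)-1$ once $\delta$ is small.

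For $\omega=1$ we have $r\sim\nu\delta/2$, and (3) gives the first two rows of the table. The third row follows from the continuity of the root of (2). ∎

*Corollary 6.* For $\omega>1/2$, apply Theor
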